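# Limits of Performance Guarantees for Operational Statistics

Claude

*Autonomous unpublished manuscript*

A decision maker who knows a distribution only up to scale earns less than one who knows it fully. How small can this loss be if the guarantee must cover every nonnegative homogeneous payoff? This study examines the question for payoffs that depend on $m$ future draws, given $n$ past draws. Under a moment condition, it derives the exact worst-case relative loss for the generalized gamma, power, Pareto, and lognormal families. These families have sufficient operational statistics, and their loss is of order $1/n$. The study then shows that, for every density on the positive half-line and all $n\ge m$, some degree-zero payoff with values in $[0,1]$ forces a worst-case loss of at least $m/(100\,n\ln(31n/m))$ on every decision rule. The logarithm cannot be removed: a family without the factorization property, triangular when $m=1$, attains the bound up to a universal constant. For payoffs of positive degree and fixed $m$, the order $1/(n\ln n)$ is again the best possible for a fixed density that satisfies the moment condition and is regular at the origin.

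**Key words:** operational statistics, homogeneous payoffs, performance guarantees, lower bounds

## 1 Introduction and Problem Formulation

Operational statistics map data directly to a decision. When the payoff is homogeneous and only a scale parameter is unknown, they optimize among all rules that scale with the data (Liyanage and Shanthikumar 2005, Chu et al. 2008). One method thus serves a whole class of decision problems. This study asks how strong a performance guarantee for the whole class can be.

Specifically, let $Z$ have a known density $f$ on $(0,\infty)$, and let $\theta>0$ be unknown. The decision maker observes $\hat{\mathbf X}=\theta\hat{\mathbf Z}\in(0,\infty)^n$, chooses $r>0$, and receives $\phi(r,\mathbf X)$, where $\mathbf X=\theta\mathbf Z\in(0,\infty)^m$. The $n+m$ coordinates of $\hat{\mathbf Z}$ and $\mathbf Z$ are independent copies of $Z$. The payoff is measurable and homogeneous of degree $k\ge0$, meaning that $\phi(cr,c\mathbf x)=c^k\phi(r,\mathbf x)$ for $c>0$. Revenues typically have degree one, while fill rates and success probabilities have degree zero. Write

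$$\Phi(a)=E[\phi(a,\mathbf Z)],\qquad \phi^o=\sup_{a>0}\Phi(a).$$

A decision $r$ earns $\theta^k\Phi(r/\theta)$ in expectation, and the full-information benchmark is $\theta^k\phi^o$.

The closest earlier work is Jia and Katok (2022). They show that if the sample density factorizes through a homogeneous statistic $t$, then the best degree-one homogeneous rule is a multiple of $t$. They call $t$ a sufficient operational statistic. Their Theorem 3 bounds the relative loss of this rule by

$$\frac{s\,a^o}{\phi^o}\,E\big|t(\hat{\mathbf Z})-1\big|,\tag{1}$$

where $s$ is a Lipschitz constant of the payoff, $a^o$ maximizes $\Phi$, and $t(\hat{\mathbf Z})$ is normalized to have mean one. For gamma samples, (1) is of order $n^{-1/2}$, with a constant that depends on the payoff. To see how far such a bound can be improved, we use the following quantity.

**Definition 1** *Let $\mathcal H_k$ be the set of nonnegative degree-$k$ payoffs with $0<\phi^o<\infty$. The worst-case loss is*

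$$\epsilon_k(f;n,m)=\sup_{\phi\in\mathcal H_k}\ \inf_{r(\cdot)}\ \sup_{\theta>0}\left\{1-\frac{E[\phi(r(\hat{\mathbf X}),\mathbf X)]}{\theta^k\phi^o}\right\},$$

*where the infimum is over all measurable rules, including randomized and nonhomogeneous ones.*

We first compute $\epsilon_k$ exactly for the standard families with the factorization property (Theorem 1). We then prove a lower bound on $\epsilon_0$ that holds for every density, with an asymptotic extension to $k>0$ under two mild conditions (Theorem 2). Finally, we construct a density that attains the order of this bound (Theorem 3). The last two results give

$$\inf_f\ \epsilon_0(f;n,m)=\Theta\!\left(\frac{m}{n\ln(2n/m)}\right)\qquad\text{uniformly over } n\ge m\ge1.\tag{2}$$

Several streams of literature are related. Operational data analytics extends operational statistics to richer models (Feng and Shanthikumar 2023, Feng et al. 2025). Besbes and Mouchtaki (2023) and Chen and Ma (2026) fix the newsvendor payoff and study the worst distribution, whereas we fix a scale family and study the worst payoff. In statistics, additive errors of order $m/n$ are familiar from finite de Finetti theorems and from comparisons of $n$ with $n+m$ observations (Diaconis and Freedman 1987, Mammen 1986, Axelrod et al. 2022). The contribution of Theorem 1 is therefore the exact multiplicative guarantee, not its order. For $k=0$, its gamma and lognormal constants are ratios of the normalizing integrals that Bartlett et al. (2013) study in sequential prediction. Woodroofe (1972) showed that the endpoint of a linearly vanishing density can be estimated at rate $(n\ln n)^{-1/2}$, and Theorem 3 exploits this effect. To our knowledge, neither the lower bound for all densities nor the characterization (2) has appeared before.

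## 2 Exact Guarantees under Factorization

Our guarantees come from comparing two functions that do not involve the payoff. Let $f_m(\mathbf x)=\prod_{j=1}^m f(x_j)$.

**Lemma 1** *Let $t$ be a positive degree-one homogeneous statistic, $T=t(\hat{\mathbf Z})$, and $K(\mathbf x)=E[T^{m+k}f_m(T\mathbf x)]$. For $\phi\in\mathcal H_k$ and $a>0$,*

$$E[\phi(aT,\mathbf Z)]=\int\phi(a,\mathbf x)K(\mathbf x)\,d\mathbf x.\tag{3}$$

*Hence, if $K\ge\rho f_m$, then $E[\phi(aT,\mathbf Z)]\ge\rho\,\Phi(a)$ for every $a$, and $\epsilon_k(f;n,m)\le1-\rho$.*

Identity (3) follows by writing $\phi(aT,\mathbf z)=T^k\phi(a,\mathbf z/T)$ and substituting $\mathbf z=T\mathbf x$. The remaining proofs are in the appendices.

Table 1 lists the families that we solve exactly. They include the exponential, gamma, Weibull, uniform, and Pareto distributions. In each row, $t$ is both a sufficient operational statistic and the maximum likelihood estimator of $\theta$.

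**Table 1.** Here $\alpha,\omega>0$, $\gamma\neq0$, and $\Gamma^*(x)=\Gamma(x)(e/x)^x$.

| Family | $f(z)\propto$ | $t(\hat{\mathbf x})$ | $B$ | $\rho$ |
|---|---|---|---|---|
| Generalized gamma | $z^{\alpha\gamma-1}e^{-z^\gamma}$ | $\big(\sum_i\hat x_i^\gamma/(n\alpha)\big)^{1/\gamma}$ | $m\alpha+k/\gamma$ | $\Gamma^*(n\alpha+B)/\Gamma^*(n\alpha)$ |
| Power or Pareto | $z^{\gamma-1}\mathbb I(z^\gamma\le1)$ | $(\max_i\hat x_i^\gamma)^{1/\gamma}$ | $m+k/\gamma$ | $n/(n+B)$ |
| Lognormal | $z^{-1}e^{-(\ln z)^2/(2\omega^2)}$ | $(\prod_i\hat x_i)^{1/n}$ | not used | $\sqrt{n/(n+m)}$ |

**Theorem 1 (Exact Guarantee)** *Let $f$ be as in Table 1, $n,m\ge1$, $k\ge0$, and $E[Z^{k/m}]<\infty$. Then $\epsilon_k(f;n,m)=1-\rho$. Moreover, $E[\phi(a\,t(\hat{\mathbf Z}),\mathbf Z)]\ge\rho\,\Phi(a)$ for all $\phi\in\mathcal H_k$ and $a>0$.*

In the first two rows, the moment condition says that $B>0$. It can fail only when $\gamma<0$ and $k>0$.

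The standard digamma bounds give $-1/x\le(\ln\Gamma^*)'(x)\le-1/(2x)$. In the first row, therefore,

$$\frac{n\alpha}{n\alpha+B}\le\rho\le\sqrt{\frac{n\alpha}{n\alpha+B}}.\tag{4}$$

The loss is thus of order $1/n$ in every row. For degree zero, the lognormal family is the best of the three, and each satisfies

$$\epsilon_0(f;n,m)\ \ge\ 1-\sqrt{\frac n{n+m}}\ \ge\ \frac{m}{2(n+m)}.\tag{5}$$

**Example 1 (Auction)** The revenue of a second-price auction with $m$ bidders and reserve price $r$ is nonnegative and of degree one. It is discontinuous in $r$, which Theorem 1 permits. With uniform values, the seller secures at least $n/(n+m+1)$ of the full-information revenue. With exponential values, the fraction is at least $\Gamma^*(n+m+1)/\Gamma^*(n)$, about $0.91$ for one bidder and ten observations. A particular payoff may do better, but no larger fraction holds for all of $\mathcal H_1$.

The same comparison improves (1) for Lipschitz payoffs, including those that take negative values.

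**Corollary 1** *Let $Z$ be gamma with shape $\alpha$. Let $\phi$ be a real-valued degree-one payoff with $|\phi(r,\mathbf x)-\phi(r',\mathbf x)|\le s|r-r'|$. Suppose that $\Phi$ is finite and attains its maximum $\phi^o>0$ at $a^o$. Then the rule $a^ot$, and hence the best homogeneous rule, has relative loss at most*

$$\frac{s\,a^o}{\phi^o}\cdot\frac{2(m+1/\alpha)}{n}.$$

**Example 2 (Newsvendor)** Take exponential demand, unit cost $1$, and selling price $e^L>1$. The optimal homogeneous order is $(e^{L/(n+1)}-1)\sum_i\hat x_i$ (Liyanage and Shanthikumar 2005). At $\theta=1$, its expected profit falls short of the benchmark by

$$(n+1)\big(e^{L/(n+1)}-1\big)-L\ \ge\ \frac{L^2}{2(n+1)}.$$

The order $1/n$ in Corollary 1 therefore cannot be improved.

## 3 Performance Limits for General Distributions

Outside Table 1, the scale may be much easier to learn. A density with sharp spikes can reveal $\theta$ with great precision, so one might expect a far smaller loss. However, a payoff can also be sensitive to those spikes. The next theorem shows that the two effects cancel up to a logarithm, whatever the density.

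We call $f$ *regular at the origin* if the density $p$ of $\ln Z$ has the following property: on some half-line $(-\infty,y_0)$, the function $\sqrt p$ is locally absolutely continuous with a square-integrable derivative. This holds for all densities in Table 1 and for every density that vanishes near zero. It places no restriction on $f$ away from zero.

**Theorem 2 (Lower Bound)** *Let $f$ be any density on $(0,\infty)$.*

*(a) For all $n\ge m\ge1$, there are a degree-zero payoff with values in $[0,1]$ and a scale $\theta_1>1$ such that every rule satisfies*

$$E[\phi(r(\hat{\mathbf X}),\mathbf X)]\le\phi^o-\frac{m}{100\,n\ln(31n/m)}$$

*at $\theta=1$ or at $\theta=\theta_1$. In particular, $\epsilon_0(f;n,m)\ge m/(100\,n\ln(31n/m))$.*

*(b) Fix $m\ge1$ and $k>0$. If $f$ is regular at the origin and $E[Z^{k/m}]<\infty$, then*

$$\liminf_{n\to\infty}\ (n\ln n)\,\epsilon_k(f;n,m)>0.$$

The proof takes two scales that $n$ observations cannot reliably distinguish. The difficulty is to find a bounded homogeneous payoff under which no decision is good for both, even though the payoff depends on the scale only through $m$ draws. We construct one from a forecasting game. The vector $\mathbf X/r$ is multiplied by a random power of $\theta_1$, and the payoff is the logarithmic score of a fixed forecaster who tries to recover the exponent. Uncertainty about $\theta$ raises the conditional entropy of the exponent by order $m/n$, whichever decision is made. Rescaling the score to $[0,1]$ costs the factor $\ln(n/m)$.

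Two restrictions in Theorem 2 are needed. First, the density assumption cannot simply be dropped, since a constant $Z$ reveals $\theta$ in one observation. Second, for $k>0$ no positive bound holds uniformly over $f$. In the Pareto row of Table 1, the loss $B/(n+B)$ tends to zero as $\gamma\uparrow-k/m$.

In view of (5), the logarithm might look like a defect of the proof. The next example shows that it is necessary. Let

$$f^*(z)=\frac{m+1}{m}\,(1-z^m),\qquad 0<z<1.$$

For $m=1$ this is the triangular density $2(1-z)$. For $n\ge2m$, let $t^*(\hat{\mathbf x})$ be the unique solution $t>\max_i\hat x_i$ of

$$\sum_{i=1}^n\frac{\hat x_i^m}{t^m-\hat x_i^m}=\frac nm-1.\tag{6}$$

This statistic is degree-one homogeneous and does not depend on the payoff. Replacing the right side of (6) by $n/m$ gives the likelihood equation.

**Theorem 3 (Attaining the Bound)** *Let $Z$ have density $f^*$. For each $k\ge0$ there is a constant $C_k$, depending only on $k$, such that for all $n\ge2m$ and $\phi\in\mathcal H_k$,*

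$$\sup_{a>0}E[\phi(a\,t^*(\hat{\mathbf Z}),\mathbf Z)]\ge\left(1-\frac{C_k\,m}{n\ln(n/m)}\right)\phi^o.$$

*Moreover, as $n/m\to\infty$, uniformly in $m$,*

$$\epsilon_0(f^*;n,m)\le(1+o(1))\,\frac{2m^2}{(m+1)\,n\ln(n/m)}.$$

Theorems 2(a) and 3 prove (2); for $m\le n<2m$, the upper bound follows from $\epsilon_0\le1$. With one future draw they give

$$\frac1{100\,n\ln(31n)}\ \le\ \inf_f\epsilon_0(f;n,1)\ \le\ \frac{1+o(1)}{n\ln n}.$$

The density $f^*$ also satisfies the conditions of Theorem 2(b). Its loss is therefore $\Theta(1/(n\ln n))$ for every fixed $m$ and $k\ge0$.

A comparison with the uniform density explains the example. The uniform scale can be estimated with squared error of order $n^{-2}$, far better than for $f^*$. But the uniform density jumps at its endpoint, and a payoff concentrated there suffers a loss of first order in the estimation error. The density $f^*$ meets zero in a convex corner. The corner supplies an extra logarithmic factor of information, and by Jensen's inequality, suitably centered errors cause no first-order loss there.

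## 4 Discussions and Ending Remarks

This study determines how far a performance guarantee for all nonnegative homogeneous payoffs can be pushed. The answer is exact for the families in Table 1. For degree-zero payoffs, the best guarantee over all densities is determined up to a constant factor. We close with three remarks.

**Benchmarking**

For a given payoff, the optimal operational statistic can strictly outperform the approach that estimates $\theta$ and then optimizes. Theorem 1 shows that this advantage disappears in the worst case over $\mathcal H_k$. In each family of Table 1, inserting the maximum likelihood estimate into the full-information decision already secures the fraction $\rho$, and no method can guarantee more.

**Data Reduction without Factorization**

Under $f^*$, the likelihood is proportional to $\theta^{-n}\prod_i(1-\hat x_i^m/\theta^m)_+$, which determines the sample up to order. Although $f^*$ is a beta density when $m=1$, its scale family therefore has no factorization through a single degree-one homogeneous statistic for $n\ge2$. Nevertheless, multiples of the one statistic $t^*$ attain the optimal order of loss, which the families in Table 1 miss by a logarithmic factor. Exact data reduction is thus not needed for a small worst-case loss.

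**Limitations and Possible Further Research**

We do not determine the sharp constant in (2). For $m=1$, our two bounds differ asymptotically by a factor of 100. The payoff in Theorem 2 is built from $f$, $n$, and $m$, so the theorem limits guarantees for the whole class and does not preclude faster rates for a particular model. Finally, we treat only one unknown parameter. The corresponding limit for location-scale families is not addressed here.

## Appendices

## A Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $T=t(\hat{\mathbf Z})$. We first show that in each family there are positive functions $c$ and $\tau$, and a function $\Lambda$ with $0\le\Lambda\le\Lambda(1)=1$, such that

$$a^{m+k}f_m(a\mathbf x)=c(\mathbf x)\,\Lambda(a\tau(\mathbf x))\qquad\text{for all }a,\mathbf x,\tag{7}$$

$$\rho\,\Lambda(b)\le E[\Lambda(bT)]\le\rho\qquad\text{for all }b>0.\tag{8}$$

In each case, (7) follows by collecting the factors that depend on $a$. In the first two cases, write $\beta=b^\gamma$.

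*Generalized gamma.* Take $\Lambda(b)=(\beta e^{1-\beta})^B$ and $\tau(\mathbf x)^\gamma=\sum_jx_j^\gamma/B$. With $A=n\alpha$, the variable $AT^\gamma$ is gamma with shape $A$ and unit scale. Hence

$$E[\Lambda(bT)]=\Big(\frac{e\beta}{A}\Big)^{B}\frac{\Gamma(A+B)}{\Gamma(A)}\Big(1+\frac{\beta B}A\Big)^{-(A+B)}=\rho\,\beta^By^{-(A+B)},\qquad y=\frac{A+\beta B}{A+B}.$$

The weighted arithmetic-geometric mean inequality gives $y^{A+B}\ge\beta^B$. The inequality $y\le e^{y-1}$ gives $y^{A+B}\le e^{B(\beta-1)}$. Together they prove (8).

*Power or Pareto.* Take $\Lambda(b)=\beta^B\,\mathbb I(\beta\le1)$ and $\tau(\mathbf x)^\gamma=\max_jx_j^\gamma$. Here $T^\gamma$ is the maximum of $n$ standard uniform variables. Thus $E[\Lambda(bT)]=\rho\min(\beta^B,\beta^{-n})$, which proves (8).

*Lognormal.* Take $\Lambda(b)=\exp(-m(\ln b)^2/(2\omega^2))$ and $\tau(\mathbf x)=e^{-k\omega^2/m}(\prod_jx_j)^{1/m}$. Here $\ln T$ is normal with mean zero and variance $\omega^2/n$. Thus $E[\Lambda(bT)]=\rho\,\Lambda(b)^{n/(n+m)}$, which proves (8).

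By (7) and (8),

$$K(\mathbf x)=c(\mathbf x)E[\Lambda(\tau(\mathbf x)T)]\ge\rho\,c(\mathbf x)\Lambda(\tau(\mathbf x))=\rho f_m(\mathbf x).$$

Lemma 1 now gives the guarantee.

For the converse, fix $\delta\in(0,1)$. The set $S=\{\mathbf x:\Lambda(\tau(\mathbf x))\ge1-\delta\}$ has positive Lebesgue measure. On $S$ we have $c\le f_m/(1-\delta)$, so $C=\int_Sc(\mathbf x)\,d\mathbf x$ is positive and finite. Consider the payoff $\phi(r,\mathbf x)=r^k\,\mathbb I(\mathbf x/r\in S)$. By (7),

$$\Phi(a)=\int_Sc(\mathbf x)\Lambda(a\tau(\mathbf x))\,d\mathbf x.$$

Therefore $(1-\delta)C\le\phi^o\le C$, and (8) gives $E[\Phi(bT)]\le\rho C$ for every $b>0$.

We extend this bound to all rules by the classical device of averaging over the parameter (Girshick and Savage 1951). Let $\mathbf R=\hat{\mathbf Z}/T$. In each family $t$ is complete and sufficient, so $T$ is independent of $\mathbf R$ by Basu's theorem (see also Lemma 1 of Jia and Katok 2022). For any rule $r$, the substitution $u=\mu+\ln T$ gives

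$$\begin{aligned}\int_{-L}^LE\big[\Phi\big(e^{-\mu}r(e^\mu\hat{\mathbf Z})\big)\big]d\mu&=E\int_{-L+\ln T}^{L+\ln T}\Phi\big(Te^{-u}r(e^u\mathbf R)\big)du\\&\le\int_{-L}^LE\big[\Phi\big(Te^{-u}r(e^u\mathbf R)\big)\big]du+\phi^oE|\ln T|\\&\le2L\rho C+\phi^oE|\ln T|.\end{aligned}$$

The last step conditions on $\mathbf R$ and on any randomization used by the rule. Since $E|\ln T|<\infty$, we may divide by $2L\phi^o$ and let $L\to\infty$. The infimum over $\theta=e^\mu$ of the fraction earned is then at most $\rho/(1-\delta)$. Letting $\delta\to0$ completes the proof. $\square$

**Proof of Corollary 1.** The limit $\phi(0+,\mathbf x)$ exists, is integrable, and has degree one. Subtracting it does not change the difference between the expected payoffs of two rules. To bound that difference, we may therefore assume $|\phi(a,\mathbf x)|\le sa$. Here $\int K=E[T]=1$, so (3) remains valid by Fubini's theorem. Since $K\ge\rho f_m$ and both functions integrate to one, $\int|f_m-K|\le2(1-\rho)$. Hence

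$$\Phi(a^o)-E[\phi(a^oT,\mathbf Z)]\le2sa^o(1-\rho).$$

By (4) with $B=m\alpha+1$, we have $1-\rho\le(m+1/\alpha)/n$. $\square$

## B Proof of the Lower Bound

Entropy $H$ and mutual information $I$ are measured in nats. We use two standard inequalities for densities $g_0,g_1$ (Tsybakov 2009, Section 2.4):

$$\mathrm{KL}(g_0\|g_1)\ge\|\sqrt{g_0}-\sqrt{g_1}\|_2^2,\qquad\int\min(g_0,g_1)\ge1-\sqrt{1-\Big(\int\sqrt{g_0g_1}\Big)^2}.\tag{9}$$

The next lemma constructs the payoff. The idea of controlling the distance between nearby laws by an entropy increment comes from the study of random walks (see, e.g., Benjamini et al. 2015).

**Lemma 2** *Let $\mathbf Y$ have density $g$ on $\mathbb R^m$, let $\mathbf v\in\mathbb R^m$, and suppose that*

$$\eta=1-\int\sqrt{g(\mathbf y)g(\mathbf y-\mathbf v)}\,d\mathbf y>0.$$

*There is a measurable $\psi:\mathbb R^m\to[0,1]$ such that $\Psi(\mathbf u)=E[\psi(\mathbf Y+\mathbf u)]$ satisfies*

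$$\frac{\Psi(\mathbf u)+\Psi(\mathbf u+\mathbf v)}2\le\Psi(\mathbf 0)-\frac{\eta}{8\ln(9/\eta)}\qquad\text{for all }\mathbf u\in\mathbb R^m.$$

**Proof of Lemma 2.** Let $M=\lceil7/\eta\rceil$ and $R=\ln(M(M+1))$. Let $J$ be uniform on $\{1,\dots,M\}$ and $\xi$ uniform on $\{0,1\}$, with $\mathbf Y,J,\xi$ independent. The conditional distribution of $J$ given $\mathbf Y+J\mathbf v=\mathbf w$ is

$$\pi(j\mid\mathbf w)=\frac{g(\mathbf w-j\mathbf v)}{\sum_{i=1}^Mg(\mathbf w-i\mathbf v)},$$

which we set to $1/M$ when the denominator is zero. Define

$$\tilde\pi(j\mid\mathbf w)=\frac{M\pi(j\mid\mathbf w)+1/M}{M+1},\qquad\psi(\mathbf y)=1+\frac1{RM}\sum_{j=1}^M\ln\tilde\pi(j\mid\mathbf y+j\mathbf v).$$

Each $\tilde\pi(\cdot\mid\mathbf w)$ is a probability vector with entries at least $e^{-R}$, so $0\le\psi\le1$. For any random vector $\mathbf Y'$ independent of $J$,

$$R\,\big(E[\psi(\mathbf Y')]-1\big)=E[\ln\tilde\pi(J\mid\mathbf Y'+J\mathbf v)].\tag{10}$$

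Put $\mathbf W=\mathbf Y+(\xi+J)\mathbf v$. First take $\mathbf Y'=\mathbf Y$ in (10). Since $\ln\tilde\pi\ge\ln\pi-1/M$,

$$R\,(\Psi(\mathbf 0)-1)\ge-H(J\mid\mathbf Y+J\mathbf v)-\frac1M=-H(J\mid\mathbf W,\xi)-\frac1M.$$

Next take $\mathbf Y'=\mathbf Y+\mathbf u+\xi\mathbf v$. No forecast has a higher expected logarithmic score than the true conditional distribution, so

$$R\left(\frac{\Psi(\mathbf u)+\Psi(\mathbf u+\mathbf v)}2-1\right)\le-H(J\mid\mathbf W+\mathbf u)=-H(J\mid\mathbf W).$$

Subtracting and applying the chain rule gives

$$R\left(\Psi(\mathbf 0)-\frac{\Psi(\mathbf u)+\Psi(\mathbf u+\mathbf v)}2\right)\ge I(\xi;J\mid\mathbf W)-\frac1M=I(\xi;J,\mathbf W)-I(\xi;\mathbf W)-\frac1M.\tag{11}$$

We bound the two information terms in turn. The pair $(J,\mathbf W)$ is a one-to-one function of $(J,\mathbf Y+\xi\mathbf v)$, and $J$ is independent of $(\xi,\mathbf Y)$. Write $g_{\mathbf v}=g(\cdot-\mathbf v)$ and $\bar g=(g+g_{\mathbf v})/2$. By (9) and the triangle inequality,

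$$I(\xi;J,\mathbf W)=I(\xi;\mathbf Y+\xi\mathbf v)=\tfrac12\mathrm{KL}(g\|\bar g)+\tfrac12\mathrm{KL}(g_{\mathbf v}\|\bar g)\ge\tfrac14\|\sqrt g-\sqrt{g_{\mathbf v}}\|_2^2=\frac\eta2.$$

By data processing, $I(\xi;\mathbf W)\le I(\xi;\xi+J)$. The sum $\xi+J$ reveals $\xi$ when it equals $1$ or $M+1$, which has probability $1/M$. Otherwise it leaves $\xi$ uniform. Hence $I(\xi;\mathbf W)\le(\ln2)/M$.

The right side of (11) is therefore at least $\eta/2-(1+\ln2)\eta/7\ge\eta/4$. Finally, $M+1\le9/\eta$ gives $R\le2\ln(9/\eta)$. $\square$

**Proof of Theorem 2.** We begin with a construction common to both parts. Let $p$ be the density of $\ln Z$. Put

$$\lambda=k/m,\qquad C=E[Z^\lambda],\qquad q(y)=e^{\lambda y}p(y)/C,$$

so that $q=p$ when $k=0$. For a density $g$ on $\mathbb R$, let $\mathcal A_g(h)=\int\sqrt{g(y)g(y-h)}\,dy$. This function is continuous, equals one only at $h=0$, and tends to zero as $h\to\infty$. Choose $h>0$ with

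$$\mathcal A_p(h)=2^{-1/(2n)},$$

and set $\theta_1=e^h$.

Apply Lemma 2 to the product density $q^{\otimes m}$ with $\mathbf v=h\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Then $\eta=1-\mathcal A_q(h)^m>0$. Write $\Delta=\eta/(8\ln(9/\eta))$ and define

$$\phi(r,\mathbf x)=C^{-m}\Big(\prod_{j=1}^mx_j^\lambda\Big)\,\psi\big(\ln(x_1/r),\dots,\ln(x_m/r)\big).$$

This payoff is nonnegative and of degree $k$, and it takes values in $[0,1]$ when $k=0$. It satisfies $\Phi(a)=\Psi(-(\ln a)\mathbf 1)$, so $\Delta\le\Psi(\mathbf 0)\le\phi^o\le1$. The shortfall $G=\phi^o-\Phi$ is nonnegative, and Lemma 2 gives

$$G(r)+G(r/\theta_1)\ge2\Delta\qquad\text{for every }r>0.$$

We now use Le Cam's two-point argument. Let $g_0$ and $g_1$ be the densities of the sample under $\theta=1$ and $\theta=\theta_1$, with expectations $E_0$ and $E_1$. Then $\int\sqrt{g_0g_1}=\mathcal A_p(h)^n=2^{-1/2}$. By (9), every rule, randomized or not, satisfies

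$$E_0[G(r(\hat{\mathbf X}))]+E_1[G(r(\hat{\mathbf X})/\theta_1)]\ge2\Delta\int\min(g_0,g_1)\ge2\Delta(1-2^{-1/2}).$$

One of the two expectations is therefore at least

$$\Delta(1-2^{-1/2})\ge\frac{\eta}{28\ln(9/\eta)}.\tag{12}$$

Since $\phi^o\le1$, this is also a lower bound on $\epsilon_k(f;n,m)$. The right side of (12) increases in $\eta$.

*Part (a).* Here $\eta=1-2^{-m/(2n)}$. The function $x\mapsto1-2^{-x/2}$ is concave, so for $m\le n$ we have $\eta\ge(1-2^{-1/2})m/n\ge0.292\,m/n$. Substituting in (12) proves the claim, because $0.292/28>1/100$ and $9/0.292<31$.

*Part (b).* Let $d_g(h)=\|\sqrt{g(\cdot+h)}-\sqrt g\|_2$, so that $d_g(h)^2=2(1-\mathcal A_g(h))$. We claim that $d_p(h)\le C'd_q(h)$ for $0<h\le1$, with $C'$ independent of $h$.

Split the line at $y_1=y_0-1$. On $(-\infty,y_1)$, the $L^2$ norm of $\sqrt{p(\cdot+h)}-\sqrt p$ is at most $h\,\|(\sqrt p)'\|_{L^2(-\infty,y_0)}$. On $(y_1,\infty)$, the identity $\sqrt{p(y)}=\sqrt C\,e^{-\lambda y/2}\sqrt{q(y)}$ bounds the same norm by

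$$\sqrt C\,e^{-\lambda y_1/2}\big(d_q(h)+\lambda h/2\big).$$

It remains to bound $h$ by a multiple of $d_q(h)$. Take $j=\lceil1/h\rceil$, so that $jh\in[1,2]$. The triangle inequality gives $d_q(jh)\le j\,d_q(h)$. Hence $d_q(h)\ge(h/2)\min_{[1,2]}d_q$, and the minimum is positive. This proves the claim.

The chosen $h$ tends to zero as $n\to\infty$. For large $n$, therefore,

$$\eta\ge1-\mathcal A_q(h)\ge\frac{1-2^{-1/(2n)}}{C'^2}\ge\frac{0.292}{C'^2\,n}.$$

Part (b) now follows from (12). $\square$

## C Proof of Theorem 3

Put $\nu=n/m\ge2$, $V_i=\hat Z_i^m$, $W=t^*(\hat{\mathbf Z})^m$, and $\kappa=E[(W-1)^2]$. If $W>1$, then (6) and $V_i\le1$ give $\nu-1\le n/(W-1)$. In all cases, therefore,

$$W\le1+2m\le3^m.\tag{13}$$

*Step 1: The loss is at most a multiple of $\kappa$.* Let $N=1+k/m$ and $b=E[W^N]/E[W^{N+1}]$. For the statistic $b^{1/m}t^*$, the function $K$ of Lemma 1 is

$$K(\mathbf x)=\Big(\frac{m+1}m\Big)^mE\big[(bW)^NQ_{\mathbf x}(bW)\big],\qquad Q_{\mathbf x}(w)=\prod_{j=1}^m(1-wx_j^m)_+.$$

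The function $Q_{\mathbf x}$ is convex, being a product of nonnegative, nonincreasing, convex functions. Under the probability measure weighted by $(bW)^N$, the mean of $bW$ is one. Jensen's inequality thus gives $K\ge\rho f^*_m$ with $\rho=E[(bW)^N]$. By Lemma 1,

$$\sup_aE[\phi(a\,t^*(\hat{\mathbf Z}),\mathbf Z)]\ge\rho\,\phi^o.$$

To bound $\rho$, let $\chi(w)=(N+1)w^N-Nw^{N+1}$. The function $\beta\mapsto E[\chi(\beta W)]$ is maximized at $\beta=b$, where it equals $\rho$. Hence $\rho\ge E[\chi(W)]$. Also,

$$1-\chi(w)=N(N+1)\int_1^wu^{N-1}(u-1)\,du\le\frac{N(N+1)}2\max(1,w)^{N-1}(w-1)^2.$$

Using (13) and $N\le k+1$, we obtain

$$1-\rho\le3^k\,\frac{(k+1)(k+2)}2\,\kappa.\tag{14}$$

*Step 2: A bound on $\kappa$.* With $\alpha=1/m$, each $V_i$ has density $\alpha(1+\alpha)v^{\alpha-1}(1-v)$ on $(0,1)$. Condition on the direction $\mathbf V/\sum_iV_i$. By homogeneity, $W$ is then a fixed multiple of $\sum_iV_i$, and the ratios $y_i=V_i/W\in(0,1)$ are fixed. Including the radial Jacobian $w^{n-1}$, the conditional density of $W$ is proportional to

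$$e^{-U(w)}=w^{\nu-1}\prod_{i=1}^n(1-wy_i),\qquad0<w<1/\max_iy_i.$$

Equation (6) says that $U'(1)=0$. Moreover,

$$U''(W)=\frac D{W^2},\qquad D=\nu-1+\sum_{i=1}^n\Big(\frac{V_i}{1-V_i}\Big)^2.$$

We apply the one-dimensional argument of Brascamp and Lieb (1976). The function $\ell(w)=(w-1)^2/U'(w)$ extends smoothly across $w=1$. Completing the square gives

$$\ell'=2\,\frac{w-1}{U'}-\Big(\frac{w-1}{U'}\Big)^2U''\le\frac1{U''}.$$

At both ends of the interval, $e^{-U}\to0$ and $|U'|\to\infty$, so $\ell e^{-U}\to0$. Integration by parts yields

$$\int(w-1)^2e^{-U}=\int\ell\,U'e^{-U}\le\int\frac{e^{-U}}{U''}.$$

Averaging over the direction gives $\kappa\le E[W^2/D]$. Since $D\ge\nu-1$, Minkowski's inequality implies

$$\sqrt\kappa\le\sqrt{E[1/D]}+\sqrt{\kappa/(\nu-1)}.$$

By (13), $\kappa$ is finite. For $\nu>2$, therefore,

$$\kappa\le\big(1-(\nu-1)^{-1/2}\big)^{-2}\,E[1/D].\tag{15}$$

*Step 3: A bound on $E[1/D]$.* Let $c=\alpha(1+\alpha)/2\le1$, and note that $\nu/2\le nc\le\nu$. Because $v^{\alpha-1}\ge1$ on $(0,1)$, for every $x\ge0$,

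$$P\left(\Big(\frac{V_i}{1-V_i}\Big)^2>x\right)=P\left(1-V_i<\frac1{1+\sqrt x}\right)\ge\frac c{(1+\sqrt x)^2}.$$

Thus $D$ stochastically dominates $\nu-1+\sum_i\zeta_i$, where the $\zeta_i\in[0,\nu]$ are independent and $P(\zeta_i>x)=c(1+\sqrt x)^{-2}$ for $0\le x<\nu$. Integrating this tail gives

$$E[\zeta_i]=2c\left(\ln(1+\sqrt\nu)-\frac{\sqrt\nu}{1+\sqrt\nu}\right)\ge c(\ln\nu-2),\qquad E[\zeta_i^2]\le2c\nu.$$

For $\nu>e^2$, put $\mu=nc(\ln\nu-2)$ and $\delta=(\ln\nu)^{-1/3}$. By Chebyshev's inequality,

$$P\Big(\sum_i\zeta_i<(1-\delta)\mu\Big)\le\frac{2nc\nu}{\delta^2\mu^2}\le\frac4{\delta^2(\ln\nu-2)^2}.$$

Consequently, as $\nu\to\infty$ and uniformly in $m$,

$$E[1/D]\le\frac1{(1-\delta)\mu}+\frac4{(\nu-1)\,\delta^2(\ln\nu-2)^2}=\frac{1+o(1)}{nc\ln\nu}.$$

Since $c=(m+1)/(2m^2)$, inequality (15) gives

$$\kappa\le(1+o(1))\,\frac{2m^2}{(m+1)\,n\ln(n/m)}.$$

Together with (14) at $k=0$, this proves the second claim. It also proves the first claim whenever $\nu$ exceeds a universal constant $\nu_0$. For $2\le\nu\le\nu_0$, the first claim holds after enlarging $C_k$, because payoffs are nonnegative. $\square$
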